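\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}

\title{Strong Scaling Limits for All Smooth Algorithms:\\
Communication Lower Bounds for Generic and\\
Hypertranscendental Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Memory-independent communication lower bounds limit the strong scaling of
algorithms that carry out a prescribed list of operations. They say nothing
about other ways to compute the same function. We consider all \emph{smooth
algorithms}: words are real numbers, processors may apply arbitrary smooth
functions to their data and may branch, and the output must be exact.

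We prove that for every computation DAG with generic operations, any smooth
algorithm can be replaced by a schedule of the DAG itself, with recomputation
and unlimited local memory, in which no processor receives more words. The
bounds $\Omega(n^2/P^{2/3})$ for the classical loop nest and
$\Omega(n^2/P^{2/\log_2 7})$ for Strassen's DAG, and the resulting limits on
strong scaling, hold for all smooth algorithms when the operations are generic
and the data is evenly distributed. The first bound also holds for explicit
functions such as $c_{ij}=\sum_k\log\Gamma(a_{ik}+b_{kj})$, and is tight for
them. Some condition on the operations is necessary. Our results do not apply
to ordinary matrix multiplication or to finite precision.
\end{abstract}

\noindent{\bf ACM Classification Keywords}: F.2.1, F.2.3

\noindent{\bf ACM General Terms}: Algorithms, Theory.

\section{Introduction}

Ballard, Demmel, Holtz, Lipshitz, and Schwartz \cite{Strong} showed that
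classical matrix multiplication on $P$ processors moves $\Omega(n^2/P^{2/3})$
words at some processor, however large the local memories are. They proved an
analogous bound for Strassen's algorithm, and deduced that both algorithms have
a limited range of perfect strong scaling. They also extended the classical
bound to loop nests with arbitrary operations, such as
\begin{equation}\label{eq:nest}
c_{ij}=\sum_k g_{ijk}(a_{ik},b_{kj}).
\end{equation}
These bounds assume that every term is evaluated by a processor that holds its
operands. Our aim is to find out when this assumption can be dropped, so that
the limit on scaling is a property of the function being computed.

It cannot always be dropped. For $g(a,b)=ab$, Strassen's algorithm already
communicates less \cite{CAPS}, and $\omega\le 9/4$ \cite{OpenAI} lowers the
cost to $O(n^2/P^{8/9-\varepsilon})$. Tiskin \cite{Tiskin} found a further
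saving for very large Boolean matrices. We show that, for exact computation
over the reals, such savings are exceptional: they force the Taylor
coefficients of the operations to satisfy a fixed nonzero polynomial equation.
We call the operations \emph{generic} if they violate that equation at some
input. Our three main results concern algorithms whose local steps are arbitrary
smooth functions, with branching allowed.
\begin{enumerate}
\item For any DAG whose operations are all generic, no algorithm lets the
processors receive fewer words than a schedule of the DAG does, if the schedule
may recompute and memory is unlimited (Theorem~\ref{thm:schedule}). The
comparison holds processor by processor and loses no constant factor.
\item For a loop nest \eqref{eq:nest} with $G$ generic terms, ordinary sums,
any sparsity pattern, and $D$ inputs and outputs divided equally among the
processors, some processor sends or receives at least $3(G/P)^{2/3}-D/P$ words
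(Theorem~\ref{thm:classical}).
\item The same bound holds when all terms use one analytic kernel $g(a,b)$ that
satisfies no algebraic differential equation. It holds with a smaller constant
for $\varphi(a+b)$ if $\varphi$ satisfies no such equation, that is, if
$\varphi$ is hypertranscendental (Theorem~\ref{thm:explicit}). An example is
$\sum_k\log\Gamma(a_{ik}+b_{kj})$, the main term in a table of
Dirichlet--multinomial log-likelihoods.
\end{enumerate}
We also obtain bounds for Strassen's DAG and the FFT DAG with generic
operations, and memory-dependent bounds. None of our results assumes that the
arithmetic is balanced or that recomputation is absent.

Earlier lower bounds are of two kinds. Those of the first kind fix the DAG or
the set of terms \cite{HK,ACS,ITT,Minimizing,Expansion,Strong,SS,BD,HBL,Tight},
or fix the products of a bilinear algorithm and leave the additions free
\cite{SDH,JZS}. Those of the second kind, beginning with Abelson
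\cite{Abelson}, allow arbitrary smooth local computation and bound the traffic
between two parties by the rank of a matrix of derivatives. Our model is a
many-processor version of Abelson's. A two-party argument cannot give more than
$O(D/P)$ words per processor, since one party can hand over all its data, and
so it cannot show that perfect strong scaling ever ends. Counting parameters
also fails, because one function of three words has more Taylor coefficients of
high order than all the operations of \eqref{eq:nest} together. To our
knowledge, the bounds of \cite{Strong} have not previously been proved for
unrestricted smooth algorithms, for any choice of operations.

Our proof perturbs one operation and follows the perturbation through the
algorithm. It shows that the perturbation must be carried by processors whose
data determines, to first order, all the operands of that operation
(Lemma~\ref{lem:local}). The tools come from work on Hilbert's thirteenth
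problem. Hilbert \cite{Hilbert} and Ostrowski \cite{Ostrowski} used the fact
that superpositions satisfy algebraic relations among their derivatives.
Vitushkin and Henkin \cite{VH} studied superpositions with fixed inner
functions and fixed coefficients, which is the form our perturbed equation
takes. Transcendental coefficients are also a standard device in algebraic
complexity \cite{BCS}.

Section~\ref{sec:LB} defines the model and proves the lower bounds, first for
arbitrary DAGs, then for Strassen's DAG and the FFT, then for loop nests.
Section~\ref{sec:scaling} derives the limits of strong scaling, and
Table~\ref{tbl:summary} collects the results. Section~\ref{sec:open} treats
other loop nests and lists what we have not proved.

\section{Communication Lower Bounds}
\label{sec:LB}

\paragraph{Problems.}
A \emph{computation DAG} has inputs $x=(x_1,\dots,x_N)$ and some designated
outputs, and every vertex has a path to an output. Each non-input vertex is
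either a \emph{sum}, which adds its predecessors, or \emph{free}. An
\emph{instance} assigns a smooth ($C^\infty$) function $f_v$ of its
predecessors to each free vertex $v$, and specifies a nonempty open set
$\mathcal X\subseteq\R^N$ of inputs on which all vertices are defined. The
problem is to compute the outputs.

\paragraph{Algorithms.}
There are $P$ processors, and a word is a real number. Processor $p$ starts
with a set $I_p$ of inputs and must finish with a set $O_p$ of outputs. Every
input and output is assigned to some processor, and $D_p=|I_p|+|O_p|$. In one
step of a \emph{smooth algorithm}, a processor does one of the following:
\begin{itemize}
\item it replaces the contents of its memory by any smooth function of them,
defined on an open set;
\item it sends a word to another processor;
\item it tests the sign of a word.
\end{itemize}
The outcomes of the tests are known to all processors at no cost, and determine
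which step comes next. The algorithm may depend on the instance in any way. It
must halt with the exact outputs on every input in $\mathcal X$. Some regularity
of the local steps is needed, since otherwise any number of reals could be
packed into one by interleaving digits.

Let $r_p$ be the number of words $p$ receives and $W_p$ the number it sends or
receives, each in the worst case over inputs. We call $W=\max_pW_p$ the
bandwidth cost. If every processor holds at most $M$ words at all times, we say
that the local memory size is $M$. We write $\lg$ for $\log_2$, and
$\omega_0=\lg7$.

\paragraph{Generic instances.}
For an input $x$, expand each $f_v$ around the values that its predecessors
take at $x$. Let $z_{v,\mu}(x)$ be the Taylor coefficient with multi-index
$\mu\ne0$, and let $z(x)$ be the list of all these coefficients. Let
$z=(z_{v,\mu})$ be a corresponding list of indeterminates. A statement holds
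\emph{for generic instances} if there is a nonzero polynomial
$\Delta\in\Q[z]$ such that the statement holds for every instance with
\[
\Delta(z(x))\neq0\quad\text{for some }x\in\mathcal X .
\]
The polynomial may depend on the DAG and on the numerical parameters of the
statement, but not on the algorithm. Given any instance and any $x$, we can make
$\Delta(z(x))\ne0$ by adding arbitrarily small polynomials to the operations.
The inequality survives all perturbations that are small in finitely many
derivatives. It is also satisfied, at $x=0$, by some polynomial operations with
integer coefficients.

\subsection{Arbitrary Computation DAGs}
\label{sec:general}

We first turn an algorithm into an identity between formal power series. We then
prove the locality lemma on which all our bounds rest, and deduce that schedules
are optimal.

A \emph{network} is a DAG with sources $x_1,\dots,x_N$ and a designated node for
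each output. Its non-source nodes are partitioned into \emph{blocks}. Block $p$
has $t_p$ nodes and a set of $u_p$ \emph{arguments}; the arguments are nodes of
the network, and include all predecessors of the nodes in the block.

Put the formal series $f_v(T)=\sum_{\mu\ne0}z_{v,\mu}T^\mu$ at each free vertex
of the computation DAG. Every vertex $v$ then has a value $y_v\in\Q[z][[x]]$
with no constant term. Let $\Phi$ be the vector of output values. A network is
\emph{feasible} if, for some field $\F\supseteq\Q(z)$, one can put a power
series $h_\gamma$ over $\F$ with no constant term at each non-source node
$\gamma$, so that the network computes $\Phi$.

\begin{lemma}\label{lem:transfer}
Fix a computation DAG and integers $P$, $M$, and $B$. The following holds for
generic instances and every smooth algorithm with all $r_p\le B$.
\begin{enumerate}
\item[(a)] There is a feasible network with one block for each processor. The
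arguments of block $p$ include $I_p$, its nodes include the outputs $O_p$, and
\[
u_p\le|I_p|+r_p,\qquad u_p+t_p\le D_p+W_p .
\]
\item[(b)] If the local memory size is $M$, there is a feasible network with at
most $P(W/M+1)$ blocks, each with $u_p\le2M$ and $u_p+t_p\le3M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every finite execution path of the algorithm defines two networks. For (a), the
nodes of block $p$ are the words that $p$ sends and the outputs it holds at the
end. The arguments are its inputs and the words it receives. For (b), cut the
steps of each processor into segments with exactly $M$ sends and receives, and a
last segment with fewer. Each segment is a block. Its arguments are the memory
contents at its start and the words received in it. Its nodes are the words sent
in it and the memory contents at its end. In both cases, the predecessors of a
node are the arguments that arrived before it was produced, and along this
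execution path the node is a smooth function of them. The stated inequalities
hold. The sizes of these networks are bounded in terms of the DAG, $P$, $M$, and
$B$, so only finitely many networks can occur.

For each of them, treat the coefficients of all $h_\gamma$ as indeterminates
$h$. Each coefficient of an output of the network is a polynomial in $h$. Let
$J\subseteq\Q[z,h]$ be the ideal generated by the differences between these
coefficients and those of $\Phi$. If $J\cap\Q[z]=0$, then $J$ generates a proper
ideal of $\Q(z)[h]$. The quotient by a maximal ideal containing it is a field
$\F$ that shows the network to be feasible. So for each infeasible network we
may choose a nonzero element of $J\cap\Q[z]$. Let $\Delta$ be the product of
these elements.

Now take an instance for which the open set
$\{x\in\mathcal X:\Delta(z(x))\ne0\}$ is nonempty. The algorithm has countably
many finite execution paths. The inputs that follow a given path form the
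intersection of an open set and a closed set, hence a countable union of closed
sets. By the Baire category theorem, one path is followed throughout a
neighborhood of some $x$ with $\Delta(z(x))\ne0$. Each network of that path
computes the outputs near $x$. The Taylor series of its node functions, centered
at their values on input $x$, therefore give a zero of $J$ with $z=z(x)$. As
$\Delta(z(x))\ne0$, the network is feasible.
\end{proof}

Fix a feasible network, with its field $\F$ and series $h_\gamma$. Let $L$ be
the fraction field of $\F[[x]]$. Label each edge of the network by the
corresponding partial derivative of $h_\gamma$, evaluated at the values of the
predecessors of $\gamma$. The \emph{sensitivity} $\sigma_\gamma$ of a node is
the vector over $L$ with one coordinate for each output, equal to the sum, over
all paths from $\gamma$ to that output, of the product of the labels. Define the
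sensitivity $s_v$ of a vertex of the computation DAG in the same way. The
constant terms of $s_v$ and of the gradient $\nabla y_v$ are sums of monomials
in $z$, one for each path, so $s_v\ne0$ and $\nabla y_v\ne0$.

For a block $p$, let $U_p\subseteq L^N$ be the $L$-span of the gradients of its
arguments, and let $V_p$ be the $L$-span of the sensitivities of its nodes. Thus
$\dim U_p\le u_p$ and $\dim V_p\le t_p$. We say that block $p$ \emph{knows} a
vertex $w$ if $\nabla y_w\in U_p$, and that it \emph{covers} a free vertex $v$
if it knows all predecessors of $v$.

\begin{lemma}[Locality]\label{lem:local}
In a feasible network, every free vertex $v$ satisfies
\[
s_v\in\sum_{p\text{ covers }v}V_p .
\]
In particular, some block covers $v$.
\end{lemma}

\begin{proof}
Suppose not. Choose an $L$-linear functional $\lambda$ with $\lambda(s_v)=1$
that vanishes on $V_p$ for every block $p$ covering $v$. Call the other blocks
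\emph{remote}. Choose rational numbers $\ell_w$, indexed by the predecessors $w$
of $v$, such that $\tau=\sum_w\ell_wy_w$ is nonzero and $\nabla\tau\notin U_p$
for every remote $p$. This is possible because each of these finitely many
conditions excludes only a proper subspace of the rational vectors $\ell$.

\emph{Step 1: perturb the operation at $v$.}
For $e=1,2,\dots$, let $\partial_e$ be the derivation of $\Q(z)$ that sends
$z_{v,\mu}$ to the coefficient of $T^\mu$ in $(\sum_w\ell_wT_w)^e$, and sends
all other indeterminates to $0$. In characteristic zero it extends to a
derivation of $\F$. Apply it to power series coefficient by coefficient. For
series $m=(m_1,m_2,\dots)$ without constant terms,
\[
\partial_e\bigl(h(m)\bigr)=(\partial_eh)(m)+
\sum_j\frac{\partial h}{\partial T_j}(m)\,\partial_em_j,
\qquad \partial_ex_i=0 .
\]
Unwinding this rule in the computation DAG gives $\partial_e\Phi=s_v\tau^e$.
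Unwinding it in the network gives
$\partial_e\Phi=\sum_\gamma\sigma_\gamma\eta_{\gamma,e}$, where
$\eta_{\gamma,e}$ is $\partial_eh_\gamma$ evaluated at the predecessors of
$\gamma$. Applying $\lambda$, we get
\begin{equation}\label{eq:linear}
\tau^e=\sum_{p\text{ remote}}\ \sum_{\gamma\in p}
\lambda(\sigma_\gamma)\,\eta_{\gamma,e}\qquad(e=1,2,\dots).
\end{equation}
The coefficients $\lambda(\sigma_\gamma)$ do not depend on $e$, and
$\eta_{\gamma,e}$ is a power series in the arguments of the block of $\gamma$.

\emph{Step 2: eliminate the remote blocks.}
Say that a sequence $(\psi_e)_{e\ge1}$ in $L$ has \emph{type $p$} if
\[
\psi_e=\sum_{j=1}^{m}c_j\,\eta_{j,e},
\]
where $m$ and the $c_j\in L$ do not depend on $e$, and each $\eta_{j,e}$ is a
power series over $\F$ in the arguments of block $p$. Multiplying by an element
of $L$ preserves the type. By the chain rule, so does applying a vector field
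$\sum_i\xi_i\,\partial/\partial x_i$ with $\xi_i\in L$, although the number of
terms may grow.

We claim that there is no identity
\begin{equation}\label{eq:claim}
q(e)\,\tau^e=\sum_{p\in\mathcal R}\psi^{(p)}_e\qquad(e=1,2,\dots)
\end{equation}
in which $q$ is a nonzero polynomial over $L$, $\mathcal R$ is a set of remote
blocks, and $\psi^{(p)}$ has type $p$. We use induction on $|\mathcal R|$. If
$\mathcal R$ is empty, $q$ would have infinitely many roots.

Otherwise pick $p\in\mathcal R$. Since $\nabla\tau\notin U_p$, there is a vector
field $\xi$ that kills every argument of block $p$ and has $\xi\tau=1$. It kills
every power series in those arguments. If $\psi^{(p)}$ has $m\ge1$ terms, with
nonzero coefficients $c_j$, divide \eqref{eq:claim} by $c_1$ and apply $\xi$.
Then $\psi^{(p)}_e$ becomes $\sum_{j=2}^m\xi(c_j/c_1)\,\eta_{j,e}$, which has at
most $m-1$ terms. The other sequences keep their types. With $\tilde q=q/c_1$,
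the left side becomes
\[
\Bigl(\frac{e\,\tilde q(e)}{\tau}+(\xi\tilde q)(e)\Bigr)\tau^e ,
\]
where $\xi$ acts on the coefficients of $\tilde q$. The new polynomial has degree
$\deg q+1$, so it is nonzero. After at most $m$ such steps we have an identity
\eqref{eq:claim} for $\mathcal R\setminus\{p\}$. This proves the claim.

Equation \eqref{eq:linear} is such an identity with $q=1$, a contradiction.
\end{proof}

A set of vertices \emph{dominates} a set $Y$ if it meets every path from an
input to $Y$. The next lemma is the usual connection between rank and disjoint
paths \cite{Lindstrom}.

\begin{lemma}\label{lem:dominator}
Suppose all non-input vertices are free. In a feasible network, let $Y_p$ be the
set of vertices known to block $p$, and let $I\subseteq Y_p$ be any set of
inputs. Then there is a set $C$ of at most $u_p-|I|$ vertices such that
$I\cup C$ dominates $Y_p$, and hence dominates the vertices covered by $p$.
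\end{lemma}

\begin{proof}
Take any family of vertex-disjoint paths from inputs to $Y_p$. Consider the
Jacobian of the values at their last vertices with respect to their first
vertices, at $x=0$. It becomes a permutation matrix when the first-order
coefficients in $z$ are set to $1$ on the edges of the paths and to $0$ on all
other edges. So the gradients at the last vertices are independent over $L$, and
there are at most $\dim U_p\le u_p$ paths.

Any family of disjoint paths from inputs outside $I$ can be extended by the
$|I|$ one-vertex paths in $I$, so it has at most $u_p-|I|$ members. Menger's
theorem gives $C$.
\end{proof}

A \emph{schedule} is an algorithm in which a processor only evaluates vertices
whose predecessors it holds, and only sends values of vertices. A vertex may be
evaluated by several processors.

\begin{theorem}\label{thm:schedule}
Fix $P$, $B$, and a computation DAG in which all non-input vertices are free.
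The following holds for generic instances. If there is a smooth algorithm in
which each processor $p$ receives at most $r_p\le B$ words, then there is a
schedule, with the same placement of inputs and outputs and with unlimited local
memory, in which each processor $p$ receives at most $r_p$ words.
\end{theorem}

\begin{proof}
Take the network of Lemma~\ref{lem:transfer}(a). Block $p$ knows $I_p$. It also
knows $O_p$, because these outputs are functions of its arguments. By
Lemma~\ref{lem:dominator}, there is a set $C_p$ with $|C_p|\le r_p$ such that
$I_p\cup C_p$ dominates $Y_p$.

Go through the vertices $v$ in topological order. We make the value of $v$
available at one processor, which sends it to every $p$ with $v\in C_p$. An
input is available from the start. For any other $v$, Lemma~\ref{lem:local}
gives a processor $p$ that covers it. Every path from an input to a predecessor
of $v$ meets $I_p\cup C_p$, at a vertex that comes before $v$ and whose value
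$p$ therefore holds. So $p$ can evaluate the predecessors of $v$, and then $v$,
without further communication.

At the end, each processor evaluates $O_p\subseteq Y_p$ from $I_p\cup C_p$. It
has received only the values in $C_p$.
\end{proof}

Thus every memory-independent lower bound on received words that has been proved
for schedules with recomputation holds, on generic instances, for all smooth
algorithms.

\subsection{Strassen's DAG and the FFT}
\label{sec:Strassen}

We now apply these lemmas to two DAGs, with $n$ a power of two and with every
non-input vertex free. We use two known facts about dominating sets.

\begin{lemma}[Bilardi and De Stefani \cite{BD}]\label{lem:BD}
Let $2\le m\le n$ be a power of two. In Strassen's DAG for $n\times n$ matrices,
consider the $(n/m)^{\omega_0}m^2$ output vertices of the recursive $m\times m$
products. A set that dominates $m^2$ of them has at least $m^2/2$ vertices.
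\end{lemma}

\begin{lemma}[Hong and Kung \cite{HK}]\label{lem:HK}
In the FFT DAG, a set of at most $u$ vertices, where $u\ge2$, dominates at most
$2u\lg u$ vertices.
\end{lemma}

In the proofs below, an algorithm that violates the claimed bound receives a
bounded number of words. We take that number as $B$ in Lemma~\ref{lem:transfer}.

\begin{theorem}\label{thm:Strassen}
For generic instances of Strassen's DAG, every smooth algorithm satisfies
\[
\max_p\,(|I_p|+r_p)\ge\frac{n^2}{8P^{2/\omega_0}} .
\]
If the local memory size is $M$, then also
$W\ge\frac MP\bigl(\frac{n^2}{16M}\bigr)^{\omega_0/2}-M$.
\end{theorem}

\begin{proof}
We show that a feasible network with $K$ blocks, each with at most $u$
arguments, has
\begin{equation}\label{eq:K}
K\ge\Bigl(\frac{n^2}{8u}\Bigr)^{\omega_0/2}.
\end{equation}
Let $m$ be the least power of two with $m^2>2u$, so that $m^2\le8u$. If $m>n$,
the right side of \eqref{eq:K} is less than $1$. Otherwise, by
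Lemma~\ref{lem:dominator} with $I=\emptyset$, each block covers fewer than $m^2$
of the vertices in Lemma~\ref{lem:BD}. By Lemma~\ref{lem:local} they are all
covered, so $K\ge(n/m)^{\omega_0}$, which gives \eqref{eq:K}. The two claims
follow from the two parts of Lemma~\ref{lem:transfer}.
\end{proof}

\begin{theorem}\label{thm:FFT}
Let $n\ge4$ and $P\le n/\lg n$. For generic instances of the FFT DAG on $n$
inputs, every smooth algorithm satisfies
\[
\max_p\,(|I_p|+r_p)\ge\frac{n\lg n}{4P\lg(n/P)} .
\]
\end{theorem}

\begin{proof}
Let $u$ be the left side. All $n\lg n$ free vertices are covered, so $u\ge2$, and
Lemmas~\ref{lem:dominator} and~\ref{lem:HK} give $n\lg n\le2Pu\lg u$. If
$u>(n/P)\lg n$ there is nothing to prove. Otherwise $u\le(n/P)^2$, and so
$\lg u\le2\lg(n/P)$.
\end{proof}

\subsection{The Classical Loop Nest}
\label{sec:classical}

We turn to \eqref{eq:nest}, where only the terms are free. The sums are ordinary
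sums, so an algorithm may regroup them, evaluate a term at several processors,
and send linear combinations that mix different outputs. Dominating sets do not
account for this, and we use the full statement of Lemma~\ref{lem:local}.

Let $\Lambda$ be any set of $G$ triples $(i,j,k)$. The inputs are the variables
$a_{ik}$ and $b_{kj}$ that occur. The \emph{classical nest} has a free vertex
$g_{ijk}(a_{ik},b_{kj})$ for each triple in $\Lambda$, and a sum vertex for each
output $c_{ij}$. The \emph{ridge nest} is the same, except that its terms are
$\varphi_{ijk}(a_{ik}+b_{kj})$: a sum vertex followed by a free vertex with one
predecessor. A nest is \emph{dense} if $\Lambda=\{1,\dots,n\}^3$.

\begin{lemma}\label{lem:count}
A feasible network satisfies
\[
G\le\kappa\sum_p\Bigl(\frac{u_p+t_p}{3}\Bigr)^{3/2},
\]
where $\kappa=1$ for the classical nest and $\kappa=2$ for the ridge nest.
\end{lemma}

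\begin{proof}
The sensitivity of term $(i,j,k)$ is the unit vector of the output $c_{ij}$. Fix
$k$. Let $G_k$ be the number of terms with this $k$, and $G_{pk}$ the number of
them that block $p$ covers. Their sensitivities are $G_k$ distinct unit vectors.

Call $p$ \emph{small} if $G_{pk}\le t_p$, and \emph{large} otherwise. By
Lemma~\ref{lem:local}, a term that no small block covers has its unit vector in
the sum of the spaces $V_p$ of the large blocks. There are therefore at most
$\sum_{p\text{ large}}t_p$ such terms, and
\begin{equation}\label{eq:slice}
G_k\le\sum_p\min(t_p,G_{pk})\le\sum_p\sqrt{t_pG_{pk}} .
\end{equation}

Next fix $p$. In the classical nest, suppose that for each $k$ the block knows
$\alpha_k$ of the inputs $a_{ik}$ and $\beta_k$ of the inputs $b_{kj}$. Then
$\sum_k(\alpha_k+\beta_k)\le u_p$ and
$\sqrt{G_{pk}}\le\sqrt{\alpha_k\beta_k}\le(\alpha_k+\beta_k)/2$.

In the ridge nest, let $\rho_k$ be the rank of the gradients
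$\nabla(a_{ik}+b_{kj})$ of the terms with index $k$ that $p$ covers. These terms
involve at most $\rho_k$ values of $i$, since terms with distinct $i$ have
independent gradients, and likewise at most $\rho_k$ values of $j$. So
$\sqrt{G_{pk}}\le\rho_k$. Different $k$ use disjoint inputs, so
$\sum_k\rho_k\le u_p$.

In both cases $\sum_k\sqrt{G_{pk}}\le\kappa u_p/2$. Summing \eqref{eq:slice}
over $k$ gives $G\le\kappa\sum_p(u_p/2)\sqrt{t_p}$. The lemma follows from the
inequality of arithmetic and geometric means for $u_p/2$, $u_p/2$, and $t_p$.
\end{proof}

\begin{theorem}\label{thm:classical}
For generic instances of the classical nest ($\kappa=1$) or the ridge nest
($\kappa=2$) with $G$ terms, every smooth algorithm satisfies
\[
\max_p\,(D_p+W_p)\ge3\Bigl(\frac{G}{\kappa P}\Bigr)^{2/3}.
\]
If the local memory size is $M$, then also $W\ge\frac{G}{\kappa P\sqrt M}-M$.
\end{theorem}

\begin{proof}
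Apply Lemma~\ref{lem:count} to the networks of Lemma~\ref{lem:transfer}. The
first has $P$ blocks with $u_p+t_p\le D_p+W_p$. The second gives
$G\le\kappa P(W/M+1)M^{3/2}$.
\end{proof}

For the dense classical nest with $D_p=3n^2/P$, the bound is
$W\ge3n^2/P^{2/3}-3n^2/P$. This agrees, constant included, with the bound that
Al Daas et al.\ \cite{Tight} proved for the classical algorithm.

\subsection{Explicit Kernels}
\label{sec:explicit}

The polynomial $\Delta$ is not given explicitly. Nevertheless, we can name
kernels that are generic for every choice of $\Delta$, and so for all problem
and machine sizes at once. Call a real analytic function of one or two variables
\emph{hypertranscendental} if it and all its partial derivatives are
algebraically independent over $\R$. H\"older \cite{Holder} proved this for
$\Gamma$. It follows for $\log\Gamma$, since a differential equation for
$\log\Gamma$ would bound the transcendence degree of the derivatives of
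$\Gamma$. Ostrowski \cite{Ostrowski} proved it for the polylogarithm
$\sum_{m\ge1}a^m/m^b$.

\begin{theorem}\label{thm:explicit}
Let the $a_{ik}$ range over one open interval and the $b_{kj}$ over another. For
all $\Lambda$, $P$, and $M$, the bounds of Theorem~\ref{thm:classical} hold for
every smooth algorithm that computes
\begin{enumerate}
\item[(a)] $c_{ij}=\sum_kg(a_{ik},b_{kj})$, where $g$ is hypertranscendental,
with $\kappa=1$;
\item[(b)] $c_{ij}=\sum_k\varphi(a_{ik}+b_{kj})$, where $\varphi$ is
hypertranscendental, with $\kappa=2$.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to show that no nonzero $\Delta\in\R[z]$ has $\Delta(z(x))\equiv0$.
Suppose one does, and choose it to involve the variables of as few terms as
possible. Pick one of these terms, with inputs $a$ and $b$. View $\Delta$ as a
polynomial in the variables of that term. By minimality, some coefficient of
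this polynomial is not identically zero as a function of $x$. Fix all inputs
other than $a$ and $b$ so that this remains true.

Every other term depends on at most one of $a$ and $b$. So there are finite sets
$\mathcal A$ of analytic functions of $a$ and $\mathcal B$ of analytic functions
of $b$ such that the derivatives of the chosen term are algebraically dependent
over $\R(\mathcal A,\mathcal B)$. We work in the field of quotients of analytic
functions of $(a,b)$. We use the fact that if $w$ is algebraic over $\R(S)$,
then a partial derivative $\partial w$ is algebraic over $\R(S,\partial S)$.

(a) Order the derivatives $\partial^\mu g$ by total order and then
lexicographically. Some $\partial^\mu g$ is algebraic over the field generated
by $\mathcal A$, $\mathcal B$, and the earlier derivatives. Differentiating, we
see that each $\partial^{\mu+\nu}g$ is algebraic over the field generated by the
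derivatives of $g$ earlier than it and the derivatives of $\mathcal A$ and
$\mathcal B$ of order at most $|\nu|$. Only $O(d)$ multi-indices of order at most
$d$ are not of the form $\mu+\nu$. Hence the derivatives of $g$ of order at most
$d$ have transcendence degree $O(d)$. There are $\binom{d+2}{2}$ of them, which
is a contradiction for large $d$.

(b) Write $\varphi_e=\varphi^{(e)}(a+b)$. For some $d$, the function $\varphi_d$
is algebraic over $\R(E)$, where
$E=\mathcal A\cup\mathcal B\cup\{\varphi_1,\dots,\varphi_{d-1}\}$. Let $F_a$ and
$F_b$ be the subfields of functions of $a$ alone and of $b$ alone. The elements
algebraic over $F_a(E)$ are closed under $\partial/\partial a$, so they include
$\varphi_e$ for every $e\ge1$. The same holds for $F_b(E)$, using
$\partial/\partial b$.

Let $H$ be a finite set of these $\varphi_e$. It is algebraically independent by
hypothesis. Choose finite algebraically independent sets $A\subset F_a$ and
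$A'\subset F_b$ such that $H$ is algebraic over both $\R(A,E)$ and $\R(A',E)$.
The set $A\cup A'$ is algebraically independent, because its two parts depend on
different variables. Submodularity of transcendence degree, applied to
$A\cup E\cup H$ and $A'\cup E\cup H$, gives
\[
(|A|+|A'|)+|H|\le(|A|+|E|)+(|A'|+|E|).
\]
So $|H|\le2|E|$, although $H$ can be arbitrarily large.
\end{proof}

\section{Limits of Strong Scaling}
\label{sec:scaling}

The bandwidth cost scales perfectly over a range of $P$ if $PW$ stays within a
constant factor on that range, for fixed $n$ and $M$. The bounds above show
where this range ends for an algorithm that communicates as little as possible.
Throughout this section the data is evenly distributed, meaning that each
processor holds $O(1/P)$ of the inputs and outputs, and $P$ exceeds a
sufficiently large constant.

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.9}
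\begin{tabular}{|l||c|c|c|}\hline
 & Dense nests & Strassen's DAG & FFT DAG\\\hline\hline
Memory-dependent bound
 & $\Omega\bigl(\frac{n^3}{P\sqrt M}\bigr)$
 & $\Omega\bigl(\frac{n^{\omega_0}}{PM^{\omega_0/2-1}}\bigr)$
 & ---\\\hline
Memory-independent bound
 & $\Omega\bigl(\frac{n^2}{P^{2/3}}\bigr)$
 & $\Omega\bigl(\frac{n^2}{P^{2/\omega_0}}\bigr)$
 & $\frac{n\lg n}{4P\lg(n/P)}-O\bigl(\frac nP\bigr)$\\\hline
Perfect scaling only for
 & $P=O\bigl(\frac{n^3}{M^{3/2}}\bigr)$
 & $P=O\bigl(\frac{n^{\omega_0}}{M^{\omega_0/2}}\bigr)$
 & $P\le n^{1-\Omega(1)}$\\\hline\hline
Earlier bounds, for schedules
 & \cite{ACS,ITT,Strong,Tight} & \cite{Expansion,Strong,BD}
 & \cite{HK,ACS,SS}\\\hline
\end{tabular}
\caption{Bandwidth lower bounds for all smooth algorithms, with generic
operations, evenly distributed data, and sufficiently large $P$. The first
column also holds for the kernels of Theorem~\ref{thm:explicit}. The last
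assumes $P\le n/\lg n$.}
\label{tbl:summary}
\end{table}

\begin{corollary}\label{cor:classical}
Consider a dense classical or ridge nest whose operations are generic or are
given by a kernel of Theorem~\ref{thm:explicit}. Let $P\le n^2$, and let $M$ be
at least a sufficiently large constant times $n^2/P$. The least bandwidth cost
of a smooth algorithm is
\[
\Theta\Bigl(\frac{n^3}{P\sqrt M}+\frac{n^2}{P^{2/3}}\Bigr).
\]
It is $O(n^3/(P\sqrt M))$, and so scales perfectly, exactly for
$P=O(n^3/M^{3/2})$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:classical} gives $W=\Omega(n^2/P^{2/3})$, since
$D_p=O(n^2/P)$. It also gives $W\ge X-M$, where $X=n^3/(\kappa P\sqrt M)$. If
$X\ge2M$, then $W\ge X/2$. Otherwise $M=\Omega(n^2/P^{2/3})$, and so
$X=O(n^2/P^{2/3})$. The 2.5D algorithm \cite{SD} attains the bound, and it works
for any terms $g_{ijk}$. The second summand is at most a constant times the first
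exactly when $P=O(n^3/M^{3/2})$.
\end{proof}

\begin{corollary}\label{cor:Strassen}
For generic instances of Strassen's DAG, every smooth algorithm with local memory
size $M$ has
\[
W=\Omega\Bigl(\frac{n^{\omega_0}}{PM^{\omega_0/2-1}}+
\frac{n^2}{P^{2/\omega_0}}\Bigr),
\]
so its cost can match the first term only for
$P=O(n^{\omega_0}/M^{\omega_0/2})$. For generic instances of the FFT DAG with
$P\le n/\lg n$, a smooth algorithm can have $W=O(n/P)$ only for
$P\le n^{1-\Omega(1)}$.
\end{corollary}

\begin{proof}
Combine the two bounds of Theorem~\ref{thm:Strassen} as in the previous proof.
For the FFT, Theorem~\ref{thm:FFT} and $W=O(n/P)$ give $\lg n=O(\lg(n/P))$.
\end{proof}

Let $P_{\min}=\Theta(n^2/M)$ be the number of processors needed to hold the data.
The first two ranges end at $P_{\min}^{3/2}$ and $P_{\min}^{\omega_0/2}$, which
are the limits found in \cite{Strong} for schedules. For the operations
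considered here, they cannot be extended by recomputation, by coding the
messages, by unbalanced work, or by any identity that the operations satisfy.

\section{Extensions and Open Problems}
\label{sec:open}

For the classical nest, the proof of Lemma~\ref{lem:count} uses only two facts:
the operands have independent gradients, and the sums have independent
sensitivities. Both hold for the dependency pattern of LU decomposition,
\[
y_{ij}=f_{ij}\Bigl(x_{ij}+\sum_{k<\min(i,j)}g_{ijk}(y_{ik},y_{kj})\Bigr),
\]
where all $y_{ij}$ are outputs, all $f_{ij}$ and $g_{ijk}$ are free, and $f_{ij}$
has the second argument $y_{jj}$ when $i>j$. Indeed, the Jacobian of $y$ with
respect to $x$ is triangular with nonzero diagonal. Its rows are the gradients of
the $y_{ij}$, and its columns are the sensitivities of the sums. So
Theorem~\ref{thm:classical} holds for generic instances of this DAG, with
$\kappa=1$ and $G=\sum_{m<n}m^2$.

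The argument also extends to deeper nests. Suppose each of $G$ iterations adds
a free function of one entry from each of $m$ input arrays to an entry of an
output array. Suppose array $j$ is indexed by a subset $E_j$ of the loop indices,
with $j=0$ for the output. Let $\theta_j\ge0$ satisfy
$\sum_{j:\,i\in E_j}\theta_j\ge1$ for each loop index $i$. Then every feasible
network satisfies
\begin{equation}\label{eq:HBL}
G\le\sum_pt_p^{\theta_0}\,u_p^{\theta_1+\dots+\theta_m}.
\end{equation}
To see this, let $k$ range over the values of the indices outside $E_0$. The first
inequality of \eqref{eq:slice} holds as before. Let $A_j(k)$ be the set of
entries of array $j$ that block $p$ knows and that are consistent with $k$. The
generalized H\"older inequality \cite{Finner}, applied to any
$\min(t_p,G_{pk})$ of the covered iterations, gives
\[
\min(t_p,G_{pk})\le t_p^{\theta_0}\prod_{j\ge1}|A_j(k)|^{\theta_j}.
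\]
Applied again to the sum over $k$, it gives \eqref{eq:HBL}. Hence, for generic
instances, every smooth algorithm has
$\max_p(D_p+W_p)\ge(G/P)^{1/(\theta_0+\dots+\theta_m)}$. This is the exponent
that Christ et al.\ \cite{HBL} obtain for schedules.

Three questions remain open. First, our method does not reach elementary kernels
such as $e^{ab}$ and $1/(a+b)$, which satisfy algebraic differential equations.
For $1/(a+b)$ this is a serious obstacle. An arithmetic circuit of size $s$ can
be spread over $n^2$ processors with $O(s/n^2+1)$ words each, so the bound
$\Omega(n^2/P^{2/3})$ would imply $s=\Omega(n^{8/3})$ for an explicit rational
map with $2n^2$ inputs.

Second, generic instances include polynomial operations, but we have no useful
bound on the degree required. It would be interesting to know whether a degree
polynomial in $P$ suffices.

Third, our bounds concern exact computation. On a compact domain, a smooth kernel
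can be approximated to fixed accuracy by a finite sum of products, and fast
matrix multiplication then applies. We do not know whether the bound
$\Omega(n^2/P^{2/3})$ holds for all algorithms when the words are bit strings
and the operations are random tables.

\end{document}
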